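\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,geometry}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newcommand{\St}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Self-picked Dutch books}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a misspecified agent, who learns in private and chooses from a posted menu of bets, can lose money in expectation under every state. The answer depends on the geometry of the learning problem. An agent who underinfers from conditionally independent answers to yes--no questions is safe, for all answer distributions, if and only if no two questions cross. When the true and perceived signals are Gaussian with state-independent covariances, a triangle inequality for expected odds ratios is necessary for safety at a given date. It is sufficient with at most three states and, if strict, at each late date. All degrees of underinference from Gaussian signals are safe at a given date if and only if the means are the vertices of a simplex with no obtuse dihedral angle. They are all safe against menus posted at several dates if and only if that simplex also contains its circumcenter.
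\end{abstract}

\section{Introduction}

Catonini and Lanzani (2022, henceforth CL) give a prior-free argument against misspecified learning. Unless the beliefs of an agent (\emph{he}) can be derived from a lexicographic prior with the true likelihood, a bookmaker (\emph{she}) can sell him a \emph{Dutch book}: bets whose objective expected payoff is nonpositive under every state and negative under some. Their bookmaker observes each of the agent's discoveries and tailors a bet to it. In a footnote, CL suggest that an investor could also assemble such a book on his own, out of the assets that a market offers. Which misspecified agents would do so?

To study this question, we let the bookmaker post menus that depend on the date but not on what the agent has learned. We call the agent \emph{safe} if his choices from such menus never form a Dutch book. Privacy gives real protection, because a bet aimed at the agent after one signal is also available after the signals that make it a bargain. With two states, it is known that this protects an agent who underreacts to news, but not one who overreacts. One might therefore expect an agent who underestimates the precision of his signals to be safe. We show that this is true only in special learning problems, and we identify them in two standard environments.

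First, suppose that the agent receives conditionally independent noisy answers to some yes--no questions about the state, and then trades. Underinference is safe for all answer distributions if and only if no two questions \emph{cross}, that is, no two admit all four combinations of true answers (Theorem \ref{T1}). In particular, underinference about two unrelated issues can be exploited jointly, although it is harmless on each issue alone.

Second, suppose that signals are i.i.d.\ Gaussian, that the state determines their mean, and that the agent may be wrong about both the means and the covariance. The coherence rule of CL requires odds ratios to multiply exactly along chains of states. We introduce \emph{subcoherence}, which requires only an inequality between expected odds ratios. An agent who violates it can be made to pick a Dutch book at any date after the first signal. An agent who satisfies it is safe at each date if there are at most three states, and at each late date if the inequalities are strict (Theorem \ref{T2}). As a consequence, privacy is often worthless. With a scalar signal and three or more states, only completely coherent beliefs are safe. With $d$-dimensional signals and more than $2^d$ states, every misperception of the scale of the noise can be exploited.

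Third, and this is our main result, we determine when all degrees of Gaussian underinference are safe, for any number of states. With one trading date, the means must be the vertices of a simplex with no obtuse dihedral angle, and this suffices (Theorem \ref{T3}). Equivalently, the Kullback--Leibler divergences between the states must be the effective resistances of an electrical network. With several trading dates, the exact condition is that this simplex also contain its circumcenter (Theorem \ref{T4}). The two conditions differ because a Dutch book is prior-free. At one date, it is enough that \emph{some} full-support prior vindicates the agent's choices, and that prior need not be his own.

We then apply the results to correlation neglect. We also show that the startup in CL's venture-capital application picks a Dutch book from two posted contracts.

\paragraph{Related literature}

The closest work fixes a prior and asks whether misinterpreted information can be worse than none. Morris and Shin (1997) and Braghieri (2023) give necessary and sufficient conditions, on the collection of true and perceived posteriors, for this never to happen. Our Lemma \ref{Lframe} is an argument of the kind used by Morris and Shin. Von Beringe and Whitmeyer (2024) cast the problem as screening by a malevolent principal. They show that an agent cannot be exploited if each of his beliefs lies on the segment between the prior and the true posterior, and that he can be if some belief lies outside the convex hull of the true posteriors. They also show that a systematic distortion that leaves those segments is exploitable under \emph{some} prior and experiment. Whitmeyer (2023) studies the stronger requirement that more information always be better.

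With three or more states, underinference in the sense of Grether (1980) typically leaves the segments, and it can remain inside the convex hull, as it does in our running example. Our contribution is to say \emph{which} experiments make it exploitable, in terms of primitives, and to do so for losses under every state. Theorem \ref{T4} also answers the fixed-prior question for the Gaussian family. Frick, Iijima, and Ishii (2024) rank learning biases by fixing a decision problem and letting the sample grow, whereas our menus may depend on the sample size. Dutch books in state-by-state expectation go back to Freedman and Purves (1969).

Our proofs use inverse $M$-matrices. Subcoherence is the path-product condition of that literature (Willoughby 1977; Johnson and Smith 1999, 2007). We rely on a theorem of Chen (2004) on entrywise powers, and one corollary uses a theorem of Danzer and Gr\"unbaum (1962). The correspondence between simplices and networks is due to Fiedler (2011); see also Devriendt (2022). We claim no novelty for these matrix and geometric facts. The step that connects them to misspecified learning is Lemma \ref{Lkey}.

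\section{Framework}

There is a finite set $\St$ of $n\geq2$ states. At each date $t=0,1,\dots$, the agent privately observes a \emph{contingency} $h_t$, the history of his signals. Under state $s$, it has probability or density $p(h_t|s)>0$. We write $\Pr_s$ and $\E_s$ for objective probabilities and expectations. The agent holds a full-support belief $\mu(\cdot|h_t)$, and $\mu_0$ is his belief at date $0$. We consider two environments.

\paragraph{Questions.} A \emph{question} is a nonempty proper subset of $\St$. The agent receives answers $x=(x_1,\dots,x_m)$ to questions $Q_1,\dots,Q_m$, and then trades once. Answers are independent given the state. Answer $x_i$ takes finitely many values, with full-support distribution $p_i^1$ if $s\in Q_i$ and $p_i^0$ otherwise. Let $\ell_i=p_i^1(x_i)/p_i^0(x_i)$. The agent underinfers: for some exponents $\alpha_i\in(0,1]$, his belief is proportional to
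\begin{equation}\label{Equ}
u_s(x)=\mu_0(s)\prod_{i:\,s\in Q_i}\ell_i^{\alpha_i}.
\end{equation}

\paragraph{Gaussian signals.} Under state $s$, signals are i.i.d.\ $N(\theta_s,I)$ in $\R^d$. Any nonsingular state-independent covariance reduces to this case by a change of coordinates. The agent is Bayesian, but he believes that signals are i.i.d.\ $N(\hat\theta_s,\hat\Sigma)$, where the $\hat\theta_s$ are distinct and $\hat\Sigma$ is positive definite. If $z$ is the sum of the first $t$ signals, his belief is proportional to
\begin{equation}\label{Egu}
u_s(z)=\mu_0(s)\exp\Big(\ip{w_s}{z}-\tfrac t2\ip{w_s}{\hat\theta_s}\Big),\qquad w_s=\hat\Sigma^{-1}\hat\theta_s .
\end{equation}
We call $r_s=\theta_s-w_s$ the \emph{residual} of state $s$, and we write $\phi_t$ for the density of $N(0,tI)$.

The \emph{$\alpha$-agent} has the right means and $\hat\Sigma=I/\alpha$, so he raises the true likelihood to the power $\alpha>0$. He underinfers if $\alpha<1$ and overinfers if $\alpha>1$.

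\begin{example}
Theo follows two tennis matches, so there are four states, which he considers equally likely. For each match he receives a private tip about the winner. The tips are independently correct with probability $9/10$, but Theo is cautious and puts this probability at $3/4$. This is the environment with two questions and $\alpha_1=\alpha_2=1/2$.\hfill$\triangle$
\end{example}

\section{Belief systems}

CL define the discounted odds ratio between states $s$ and $k$ at $h$ as
\[
o(s,k|h)=\frac{\mu(s|h)}{p(h|s)}\,\frac{p(h|k)}{\mu(k|h)}.
\]
Under full support, their rule of \emph{complete coherence} holds among the contingencies of date $t$ exactly when $o(s,k|h_t)=\pi(s)/\pi(k)$ for some full-support prior $\pi$. The beliefs at $t$ are then the correct posteriors from $\pi$. We will work with averages of these ratios.

\begin{definition}
The matrix $K_t$ of \textbf{expected odds ratios} has entries
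\[
K_t(k,s)=\E_s\big[o(s,k|h_t)\big]=\E_k\left[\frac{\mu(s|h_t)}{\mu(k|h_t)}\right].
\]
Beliefs are \textbf{subcoherent} at $t$ if
\begin{equation}\label{Esub}
K_t(j,s)\,K_t(s,k)\leq K_t(j,k)\qquad\forall s\in\St,\ \forall j,k\neq s,
\end{equation}
and \textbf{strictly subcoherent} if all these inequalities are strict.
\end{definition}

Thus $K_t(k,s)$ is the average odds that the agent gives to $s$ against the truth when the truth is $k$. Complete coherence implies equality in (\ref{Esub}). The case $j=k$ is included, and it reads $K_t(k,s)K_t(s,k)\leq1$.

With Gaussian signals, let $a_s=\mu_0(s)\exp\big(\frac t2(|w_s|^2-\ip{w_s}{\hat\theta_s})\big)$. Completing the square gives
\begin{equation}\label{EK}
\phi_t(z)\,u_s(z)=a_s\,\phi_t(z-tw_s),\qquad K_t(k,s)=\frac{a_s}{a_k}\,e^{t\ip{r_k}{w_s-w_k}}.
\end{equation}
The ratio of the left side of (\ref{Esub}) to the right side is therefore $e^{-t\ip{r_s-r_j}{w_s-w_k}}$. Define
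\[
\delta=\min_{s}\ \min_{j,k\neq s}\ \ip{r_s-r_j}{w_s-w_k}.
\]
At every $t\geq1$, subcoherence means $\delta\geq0$ and strict subcoherence means $\delta>0$. By comparison, $o(s,k|h_t)$ is proportional to $e^{-\ip{r_s-r_k}{z}}$, so complete coherence at $t\geq1$ means that all residuals are equal.

For the $\alpha$-agent, $w_s=\alpha\theta_s$ and $r_s=(1-\alpha)\theta_s$. Setting $\rho=t\alpha(1-\alpha)$, we get
\begin{equation}\label{EZ}
K_t(k,s)=\frac{\mu_0(s)}{\mu_0(k)}\,Z_\rho(k,s),\qquad\text{where } Z_\rho(k,s)=e^{-\rho|\theta_k-\theta_s|^2/2}.
\end{equation}

\section{Menus and self-picked Dutch books}

A \emph{gamble} is a vector $\gamma\in\R^{\St}$ of payoffs to the agent. A \emph{menu} is a finite set of gambles that contains $0$. From the menu posted at date $t$, the agent picks a gamble $g(\cdot|h_t)$ of maximal subjective expected value. His objective expected payoff from that date is
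\[
U_t(s)=\E_s\big[g(s|h_t)\big].
\]
Menus are posted in advance for finitely many dates, and $U=\sum_tU_t$. As in CL, the agent's choices form a \emph{Dutch book} if $U\leq0$ and $U\neq0$. Since menus do not depend on earlier choices, foresight would not change his behavior.

A \emph{list} is a finite collection of gambles, each of which the agent takes if and only if its subjective value is positive. This amounts to choosing from the menu of all partial sums. Lists require no exclusivity, so they describe an anonymous asset market.

\begin{definition}
The agent is \textbf{safe} on a set of dates if no menus posted at those dates induce a Dutch book, however he breaks ties. He is \textbf{trapped} on that set if some lists posted at those dates give $U(s)<0$ for every $s$. When the set is $\{t\}$, we say safe or trapped \textbf{at} $t$.
\end{definition}

A trapped agent is not safe. To prove safety, it suffices to find a full-support $\pi$ with $\pi\cdot U\geq0$ for all menus. In the other direction we use the following lemma, which is proved in the Appendix.

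\begin{lemma}\label{Lsep}
Suppose that for every full-support $\pi\in\Delta(\St)$, some list posted at $t$ gives $\pi\cdot U_t<0$. Then the agent is trapped at $t$.
\end{lemma}

\begin{example}
A shop offers four tickets, one for each forecast of the two winners. A ticket pays $-1$ if both of its forecasts are right, $4$ if exactly one is right, and $-13$ if neither is. Theo values a ticket that agrees with two, one, or none of his tips at
\[
\frac{-9+24-13}{16}>0,\qquad\frac{-3+40-39}{16}<0,\qquad\frac{-1+24-117}{16}<0,
\]
respectively. So he takes only the ticket that matches both tips. Under every state, his expected payoff is $-0.81+0.72-0.13=-0.22$. The shop traps him without seeing his tips.\hfill$\triangle$
\end{example}

\section{The Dutch-book theorem for questions}

Two questions $Q$ and $Q'$ \emph{cross} if the sets $Q\cap Q'$, $Q\setminus Q'$, $Q'\setminus Q$, and $\St\setminus(Q\cup Q')$ are all nonempty.

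\begin{theorem}\label{T1}
Fix questions $Q_1,\dots,Q_m$ and a full-support $\mu_0$. The following are equivalent:
\begin{enumerate}
\item no two questions cross;
\item the agent is safe for all answer distributions and all exponents in $(0,1]$;
\item there are no answer distributions and exponents in $(0,1]$ for which he is trapped.
\end{enumerate}
\end{theorem}

Condition 1 holds for threshold questions about an ordered state, for questions about single states, and for the categories of a taxonomy.

\begin{example}
Theo's two questions cross. Suppose instead that the four states are the possible champions among four semifinalists. He gets one tip about the half of the draw that contains the champion, and one tip about each player. These questions do not cross, so no menu can exploit his caution.\hfill$\triangle$
\end{example}

\noindent\textbf{Proof of Theorem \ref{T1}.}

$\mathbf{1\Rightarrow2)}$ Fix a state $s_0$. Replacing a question with its complement and swapping $p_i^0$ with $p_i^1$ changes neither the signals nor the beliefs. So assume that no question contains $s_0$. Then any two questions are nested or disjoint. Number them in order of weakly decreasing size.

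Fix a menu and a choice rule $g$. Let $\kappa_i=\E_{s_0}[\ell_i^{\alpha_i}]$ and $\psi_i=\kappa_i\ell_i^{1-\alpha_i}$. For $i=0,\dots,m$, define
\[
W_i=\E_{s_0}\Big[\sum_su_s(x)\,g(s|x)\prod_{j\leq i:\,s\in Q_j}\psi_j\Big].
\]
We have $W_0\geq0$ because the menu contains $0$. The likelihood ratio of $s$ to $s_0$ is $\prod_{i:s\in Q_i}\ell_i$, so (\ref{Equ}) gives
\[
W_m=\sum_s\Big(\mu_0(s)\prod_{i:\,s\in Q_i}\kappa_i\Big)U(s).
\]
The weights are positive, so it is enough to show that $W_i\geq W_{i-1}$.

Every earlier question contains $Q_i$ or is disjoint from it. Hence $C=\prod_{j<i:s\in Q_j}\psi_j$ is the same for all $s\in Q_i$. It is positive and does not depend on $x_i$. Fix the answers other than $x_i$. The unnormalized subjective value of a gamble $\gamma$ is $\ell_i^{\alpha_i}A(\gamma)+B(\gamma)$, where the first term collects the states in $Q_i$, and the functions $A$ and $B$ do not depend on $x_i$. The contribution to $W_i-W_{i-1}$, conditional on the other answers, is
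\begin{equation}\label{Estep}
C\sum_{x_i}p_i^0(x_i)\,\big(\kappa_i\ell_i-\ell_i^{\alpha_i}\big)\,A\big(g(\cdot|x)\big).
\end{equation}
Adding the optimality conditions at two values of $x_i$ shows that $A(g(\cdot|x))$ is weakly larger where $\ell_i$ is strictly larger. The factor $\kappa_i\ell_i-\ell_i^{\alpha_i}$ has mean zero under $p_i^0$. Moreover, $\ell_i$ is strictly larger wherever this factor is positive than wherever it is negative. We can therefore subtract a constant from $A$, which leaves (\ref{Estep}) unchanged, so that every term is nonnegative.

$\mathbf{2\Rightarrow3)}$ This is immediate.

$\mathbf{3\Rightarrow1)}$ Suppose that $Q_1$ and $Q_2$ cross. Take one state in each of the four cells and label it $(s_1,s_2)\in\{\pm1\}^2$, according to the true answers. For $i=1,2$, let $x_i\in\{\pm1\}$ be correct with probability $(1+b_i)/2$, where $b_i\in(0,1)$, and let $\alpha_i<1$. Let all other answers be uninformative. The agent acts as if the accuracy were $(1+\hat b_i)/2$, for some $\hat b_i\in(0,b_i)$.

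For each $e\in\{\pm1\}^2$, list the gamble that pays
\[
\gamma_e(s)=\frac{\varepsilon^2+\varepsilon(\xi_1+\xi_2)-\xi_1\xi_2}{\mu_0(s)},\qquad\xi_i=e_is_i-\hat b_i,
\]
in the four chosen states and $0$ elsewhere. Its subjective value at $x$ is a positive multiple of the expectation of the numerator when $s_1,s_2$ are independent with means $\hat b_ix_i$. In that expectation, $\xi_i$ has mean $0$ if $e_i=x_i$ and mean $-2\hat b_i$ otherwise. So for small $\varepsilon>0$, the agent takes $\gamma_e$ exactly when $e=x$.

Under each of the four states, the variables $x_is_i-\hat b_i$ are independent with means $\Delta_i=b_i-\hat b_i>0$. Thus
\[
\mu_0(s)U(s)=\varepsilon^2+\varepsilon(\Delta_1+\Delta_2)-\Delta_1\Delta_2<0
\]
for small $\varepsilon$. In the other states $U(s)=0$. By Lemma \ref{Lsep}, the agent is trapped.\hfill$\blacksquare$

\section{The Dutch-book theorems for Gaussian signals}

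We first allow arbitrary errors about the means and the covariance.

\begin{theorem}\label{T2}
Consider the Gaussian environment and a date $t\geq1$.
\begin{enumerate}
\item If beliefs are not subcoherent, the agent is trapped at $t$.
\item If beliefs are subcoherent and $n\leq3$, he is safe at $t$.
\item If beliefs are strictly subcoherent and $t\geq\log(12n)/\delta$, he is safe at $t$.
\end{enumerate}
\end{theorem}

Each of the three states in (\ref{Esub}) has a role in the trap. After certain signals, the agent overrates $s$ relative to $j$, so the bookmaker wants to sell him a bet on $s$ against $j$. She must keep him from taking it after the signals that really favor $s$, and a penalty in state $k$ does this screening.

The positive parts rest on two lemmas. An \emph{inverse $M$-matrix} is an invertible nonnegative matrix whose inverse has nonpositive off-diagonal entries. Multiplication by a positive diagonal matrix, on either side, preserves this class.

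\begin{lemma}\label{Lframe}
Let $G$ be an inverse $M$-matrix. Let the vectors $(y^s)_{s\in\St}$ satisfy $(Gy^k)_k\geq\max\{0,(Gy^s)_k\}$ for all $k,s$. Then $\sum_sG(i,s)\,y^s_s\geq0$ for every $i$.
\end{lemma}

\noindent\textbf{Proof.} By the sign pattern of $G^{-1}$,
\[
y_s^s=\sum_kG^{-1}(s,k)(Gy^s)_k\geq\sum_kG^{-1}(s,k)(Gy^k)_k .
\]
Multiply by $G(i,s)\geq0$ and sum over $s$. The right side becomes $(Gy^i)_i\geq0$.\hfill$\blacksquare$

\begin{lemma}\label{Lkey}
In the Gaussian environment, let $t\geq1$ and suppose that $K_t$ is a limit of inverse $M$-matrices. Then $K_tU_t\geq0$, coordinate by coordinate, for every menu. In particular, the agent is safe at $t$.
\end{lemma}

\noindent\textbf{Proof.} Let $G(k,j)=e^{t\ip{r_k}{w_j}}$. By (\ref{EK}), $K_t(k,j)=a_jG(k,j)/(a_kG(k,k))$, so $G$ is also a limit of inverse $M$-matrices. By (\ref{Egu}),
\begin{equation}\label{Eshift}
u_j(z+tr_k)=G(k,j)\,u_j(z).
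\end{equation}

Fix a menu. For distinct gambles $\gamma$ and $\gamma'$, the function $\sum_ju_j(z)(\gamma(j)-\gamma'(j))$ is real-analytic, and it is not identically zero because the $w_j$ are distinct. Its zero set is therefore null. So the optimal gamble $g(\cdot|z)$ is unique for almost every $z$.

Take $z$ such that the optimum is unique at each of the $n$ points $z+tr_s$, and let $y^s_j=u_j(z)\,g(j|z+tr_s)$. By (\ref{Eshift}), $g(\cdot|z+tr_k)$ is the unique maximizer of $\sum_jG(k,j)u_j(z)\gamma(j)$ over the menu. Since the menu is finite, it remains the maximizer when $G$ is replaced with any sufficiently close matrix. Lemma \ref{Lframe} thus applies to all inverse $M$-matrices close enough to $G$. In the limit,
\[
\sum_sG(i,s)\,u_s(z)\,g(s|z+tr_s)\geq0\qquad\forall i\in\St .
\]
This holds for almost every $z$. Multiply by $\phi_t(z)$ and integrate. By (\ref{EK}) and $w_s+r_s=\theta_s$,
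\[
\int\phi_t(z)u_s(z)g(s|z+tr_s)\,dz=a_s\int\phi_t(z-t\theta_s)g(s|z)\,dz=a_sU_t(s).
\]
Hence $\sum_sG(i,s)a_sU_t(s)\geq0$, that is, $(K_tU_t)_i\geq0$. Safety follows because the entries of $K_t$ are positive.\hfill$\blacksquare$

\bigskip

\noindent\textbf{Proof of Theorem \ref{T2}.}

\textbf{Part 1.} Choose $s$ and $j,k\neq s$ such that $\ip{r_j-r_s}{v}>0$, where $v=w_s-w_k$. For $T>0$, list the single gamble that pays $3/u_s(Tv)$ in state $s$, pays $-1/u_i(Tv)$ in each state $i\in\{j,k\}$, and pays $0$ elsewhere. The agent takes it exactly when $z-Tv$ belongs to
\[
R=\Big\{y\in\R^d:\ \sum_{i\in\{j,k\}}e^{\ip{w_i-w_s}{y}}<3\Big\}.
\]
This set is open, contains $0$, and does not depend on $T$. On $R$ we have $-\ip vy<\log3$. Under any state $i$, the probability of acceptance is
\[
e^{-T^2|v|^2/(2t)+T\ip{v}{\theta_i}}\int_Re^{-T\ip vy/t}\,\phi_t(y-t\theta_i)\,dy .
\]
As $T\to\infty$, the logarithm of the integral, divided by $T$, tends to $\sup_{y\in R}(-\ip vy/t)$. This limit is finite and independent of $i$. Since $1/u_i(Tv)$ is a constant times $e^{-T\ip{w_i}{v}}$,
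\[
\frac{-U_t(j)}{U_t(s)}=e^{T\ip{r_j-r_s}{v}+o(T)}\longrightarrow\infty .
\]
Only $U_t(s)$ is positive. So for every full-support $\pi$ we have $\pi\cdot U_t<0$ when $T$ is large, and Lemma \ref{Lsep} applies.

\textbf{Parts 2 and 3.} In both cases $K_t$ is a limit of inverse $M$-matrices. This is a matrix computation, which we give in the Appendix. The conclusion follows from Lemma \ref{Lkey}.\hfill$\blacksquare$

\begin{corollary}\label{C1}
Consider the Gaussian environment and a date $t\geq1$.
\begin{enumerate}
\item Suppose that some $\hat\theta_s$ lies in the interior of the convex hull of the perceived means, as happens when $d=1$ and $n\geq3$. Then the agent is safe at $t$ if his beliefs at $t$ are completely coherent, and he is trapped at $t$ otherwise.
\item The $\alpha$-agent is trapped at $t$ if $\alpha>1$, or if $\alpha<1$ and three means form an angle above $90^\circ$. If $n>2^d$, he is trapped at $t$ for every $\alpha\neq1$.
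\end{enumerate}
\end{corollary}

\noindent\textbf{Proof.} In part 1, the vectors $(w_s-w_k)_{k\neq s}$ positively span $\R^d$. Hence $\delta\geq0$ forces $r_j=r_s$ for all $j$, which is complete coherence at $t$. Conversely, correct posteriors from a prior $\pi$ give $\pi\cdot U_t\geq0$.

In part 2, $\ip{r_s-r_j}{w_s-w_k}=\alpha(1-\alpha)\ip{\theta_s-\theta_j}{\theta_s-\theta_k}$. This is negative for $j=k$ if $\alpha>1$, and at an angle above $90^\circ$ if $\alpha<1$. Danzer and Gr\"unbaum (1962) prove that any set of more than $2^d$ points in $\R^d$ contains three that form such an angle.\hfill$\blacksquare$

\subsection{When all underinference is safe}

We now characterize the configurations of means that protect every underinferring agent. Suppose that the $\theta_s$ are affinely independent, so that they are the vertices of a simplex. Let $V$ be the span of their differences, and let $\nu_s\in V$ be the gradient of the $s$-th barycentric coordinate. Then
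\begin{equation}\label{Enu}
\sum_s\nu_s=0,\qquad\ip{\nu_s}{\theta_k-\theta_j}=1_{s=k}-1_{s=j},\qquad\sum_s\ip{\nu_s}{v}\,\theta_s=v\quad\forall v\in V.
\end{equation}
The vector $\nu_s$ is an inward normal to the facet opposite $\theta_s$. The simplex is \emph{non-obtuse} if $\ip{\nu_s}{\nu_k}\leq0$ for all $s\neq k$, which says that no dihedral angle exceeds $90^\circ$. Its \emph{circumcenter} is the point of its affine hull that is equidistant from the vertices.

\begin{theorem}\label{T3}
Fix distinct Gaussian means and a full-support $\mu_0$. The following are equivalent:
\begin{enumerate}
\item the means are the vertices of a non-obtuse simplex;
\item for every $\alpha\in(0,1)$ and every $t\geq1$, the $\alpha$-agent is safe at $t$;
\item there is a date $t\geq1$ at which no $\alpha$-agent with $\alpha\in(0,1)$ is trapped.
\end{enumerate}
\end{theorem}

The priors that vindicate the agent in Lemma \ref{Lkey} are the normalized rows of $K_t$, and they change with the date. A bookmaker who posts menus at several dates may exploit this change.

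\begin{theorem}\label{T4}
Fix distinct Gaussian means and a full-support $\mu_0$. The following are equivalent:
\begin{enumerate}
\item the means are the vertices of a non-obtuse simplex that contains its circumcenter, possibly on its boundary;
\item for every $\alpha\in(0,1)$, every date $t$, and every menu, the $\alpha$-agent obtains $\mu_0\cdot U_t\geq0$;
\item for every $\alpha\in(0,1)$, the $\alpha$-agent is safe on the set of all dates $\{0,1,2,\dots\}$.
\end{enumerate}
\end{theorem}

Both conditions have a network interpretation, which the proofs do not use. The Kullback--Leibler divergence between two states is $|\theta_s-\theta_k|^2/2$. The means form a non-obtuse simplex exactly when these numbers are the effective resistances of a connected network on $\St$ (Fiedler 2011). The barycentric coordinates of the circumcenter are the resistance curvatures of Devriendt and Lambiotte (2022). So Theorem \ref{T4} asks for a network of nonnegative curvature.

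\begin{example}
A machine has one Gaussian sensor for each of its components, and a fault in component $i$ shifts the mean by the unit vector $e_i$.

With two components and at most one fault, the means $0,e_1,e_2$ form a right triangle. Every underinferring agent is safe on all dates together. With three components and at most one fault, the simplex $0,e_1,e_2,e_3$ is non-obtuse, but it does not contain its circumcenter $(\frac12,\frac12,\frac12)$. Every underinferring agent is safe at each date, yet some can be exploited across dates. With two components that may both fail, the means form a square, and one date is enough to trap some underinferring agents.

Finally, take the means $(\pm1,0,\frac14)$ and $(0,\pm1,-\frac14)$. All triangles are acute, so underinference is strictly subcoherent and is safe at each late date. But the first two vertices have $\nu=(\pm\frac12,0,1)$, so one dihedral angle is obtuse. By Theorem \ref{T3}, part 2 of Theorem \ref{T2} does not extend to four states, and part 3 needs a lower bound on $t$.\hfill$\triangle$
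\end{example}

Translating all signals and means by the same vector does not change the beliefs of the $\alpha$-agent, so we are free to choose the origin in the proofs.

\bigskip

\noindent\textbf{Proof of Theorem \ref{T3}.}

$\mathbf{1\Rightarrow2)}$ We use the theorem of Chen (2004): \emph{raising every entry of an inverse $M$-matrix to the same positive integer power gives an inverse $M$-matrix.}\footnote{Dellacherie, Mart\'inez, and San Mart\'in (2009) prove this for all real exponents of at least one.}

Put the origin at the centroid of the means. Let $\Gamma(s,k)=\ip{\theta_s}{\theta_k}$ and $L(s,k)=\ip{\nu_s}{\nu_k}$, and let $J$ be the matrix of ones. By (\ref{Enu}), $L\Gamma=I-J/n$ and $LJ=0$. Also $J\Gamma=0$. Hence, for $\varepsilon>0$,
\[
(L+\varepsilon I)(J+n\varepsilon\Gamma)=n\varepsilon(I+\varepsilon\Gamma),
\]
and so
\[
n\varepsilon(L+\varepsilon I)^{-1}=(J+n\varepsilon\Gamma)(I+\varepsilon\Gamma)^{-1}=J+n\varepsilon\Gamma+O(\varepsilon^2).
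\]
For small $\varepsilon$ this matrix is positive. Its inverse has nonpositive off-diagonal entries because the simplex is non-obtuse.

Set $\varepsilon=\rho/(nq)$ and raise every entry to the power $q$. As the integer $q$ grows, we obtain inverse $M$-matrices that converge to $(e^{\rho\Gamma(s,k)})_{s,k}$. The matrices $Z_\rho$ and $K_t$ in (\ref{EZ}) differ from this one by positive diagonal factors, so they too are limits of inverse $M$-matrices. Lemma \ref{Lkey} gives safety.

$\mathbf{2\Rightarrow3)}$ This is immediate.

$\mathbf{3\Rightarrow1)}$ Suppose that Condition 1 fails, and fix any $t\geq1$. We show that two gambles trap the $\alpha$-agent for all small $\alpha$. Call $c\in\R^{\St}$ \emph{balanced} if $\sum_jc_j=0$, and write $v(c)=\sum_jc_j\theta_j$.

\emph{Step 1: there are a balanced $c$ and a state $s$ such that $c_s<0$ and $s$ is the unique maximizer of $\ip{v(c)}{\theta_j}$ over $j$.}

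If the means are affinely independent, pick $s\neq k$ with $\ip{\nu_s}{\nu_k}>0$. Let $v=\varepsilon\nu_s-\nu_k$ and $c_j=\ip{\nu_j}{v}$. By (\ref{Enu}), $c$ is balanced, $v(c)=v$, and $s$ is the unique maximizer. For small $\varepsilon>0$ we have $c_s<0$.

If the means are affinely dependent, there is a balanced $e$ with $v(e)=0$ and $e_s\neq0$ at some vertex $\theta_s$ of their convex hull. Indeed, if all means are vertices, any affine dependence will do. Otherwise, express a mean that is not a vertex as a convex combination of vertices. Choose a balanced $c$ such that $v(c)$ exposes the vertex $\theta_s$, and add a multiple of $e$ to make $c_s$ negative.

\emph{Step 2: for each balanced $c$ and each $b\neq0$, there are gambles $\gamma^\alpha$ such that listing $\gamma^\alpha$ for the $\alpha$-agent gives}
\begin{equation}\label{Elim}
\lim_{\alpha\to0}\mu_0(j)U_t(j)=c_j\,{\Pr}_j\big(\ip{v(c)}{z}>b\big)\qquad\forall j\in\St .
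\end{equation}

Let $\gamma^\alpha(j)=c_j/\mu_0(j)+\alpha\kappa$, where $\kappa=\frac t2\sum_ic_i|\theta_i|^2-b$. For fixed $z$, its unnormalized subjective value is
\[
\sum_j\big(c_j+\alpha\kappa\mu_0(j)\big)\,e^{\alpha(\ip{\theta_j}{z}-t|\theta_j|^2/2)}=\alpha\big(\ip{v(c)}{z}-b\big)+O(\alpha^2).
\]
The set where $\ip{v(c)}{z}=b$ is null, so bounded convergence gives (\ref{Elim}).

\emph{Step 3: the trap.} Take $c$ and $s$ from Step 1, and let $A_j$ be the right side of (\ref{Elim}). The variable $\ip{v(c)}{z}$ is normal with the same positive variance under all states, and its mean is strictly largest under $s$. As $b\to\infty$, its tail probability under any other state is negligible relative to that under $s$. So we can fix $b$ such that $\eta=-\frac1n\sum_jA_j$ is positive.

The vector $c'_j=-A_j-\eta$ is balanced. Apply Step 2 to $c'$, with a threshold so negative that each limit in (\ref{Elim}) is within $\eta/2$ of $c'_j$. When both gambles are listed, $\mu_0(j)U_t(j)$ converges to at most $-\eta/2$ for every $j$.\hfill$\blacksquare$

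\bigskip

\noindent\textbf{Proof of Theorem \ref{T4}.}

$\mathbf{1\Rightarrow2)}$ At date $0$, the claim holds because the menu contains $0$. Fix $t\geq1$. The matrix $Z=Z_\rho$ is a Gaussian kernel at distinct points, so it is positive definite. By the previous proof, it is a limit of inverse $M$-matrices. Hence $M=Z^{-1}$ has nonpositive off-diagonal entries, and $MZ=I$ gives
\[
\sum_{j\neq i}|M(i,j)|\,Z(j,k)\leq M(i,i)\,Z(i,k)\qquad\forall i,k.
\]
Write the circumcenter as $\sum_k\beta_k\theta_k$, with $\beta\in\Delta(\St)$. By H\"older's inequality,
\[
\sum_{j\neq i}|M(i,j)|\prod_kZ(j,k)^{\beta_k}\leq M(i,i)\prod_kZ(i,k)^{\beta_k}.
\]
For every $j$, the sum $\sum_k\beta_k|\theta_j-\theta_k|^2$ equals twice the squared circumradius. So all the products in the last display are equal, and $M\mathbf1\geq0$.

Let $f_s=\mu_0(s)U_t(s)$. Lemma \ref{Lkey} and (\ref{EZ}) give $Zf\geq0$. Since $M$ is symmetric,
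\[
\mu_0\cdot U_t=\mathbf1\cdot f=(M\mathbf1)\cdot(Zf)\geq0 .
\]

$\mathbf{2\Rightarrow3)}$ Summing over dates gives $\mu_0\cdot U\geq0$.

$\mathbf{3\Rightarrow1)}$ By Theorem \ref{T3}, the means form a non-obtuse simplex. Suppose that its circumcenter lies outside it, and put the origin there, so that all $|\theta_j|$ are equal. By strict separation, there is a balanced $c^0$ with $\ip{v(c^0)}{\theta_k}<-1$ for all $k$. Let $c=c^0+(\lambda/n)\mathbf1$. Then $\sum_jc_j=\lambda$, and
\[
(Z_\lambda c)_k=\lambda\big(\ip{v(c^0)}{\theta_k}+1\big)+O(\lambda^2).
\]
Fix $\lambda\in(0,1)$ small enough that this is negative for all $k$, and set $\alpha=\lambda/t$.

At date $0$, list the gamble that pays $c_j/\mu_0(j)-\lambda/2$ in state $j$. The agent values it at $\lambda/2$ and takes it. At date $t$, list the gamble that pays $-c_j/\mu_0(j)$. Its unnormalized subjective value is
\[
-\sum_jc_j\,e^{\lambda\ip{\theta_j}{z/t}-\lambda|\theta_j|^2/2}.
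\]
Under state $k$, as $t\to\infty$, this converges in probability to $-e^{\lambda|\theta_k|^2/2}(Z_\lambda c)_k>0$. So the agent takes both gambles with probability tending to one, and $U(k)\to-\lambda/2$ for every $k$. For large $t$, he is trapped on $\{0,t\}$, contrary to Condition 3.\hfill$\blacksquare$

\section{Applications to correlation neglect}

\paragraph{Correlated Gaussian signals}

Suppose that the signals are jointly Gaussian with distinct state-dependent means $\theta_s$, and that signals $i$ and $j$ have covariance $\sigma_{ij}I$, with $\sigma_{ii}=1$. The agent knows the distribution of each signal but treats the signals as independent. Fix $t\geq1$, let $\alpha=\frac1t\sum_{i,j\leq t}\sigma_{ij}$, and assume $\alpha>0$.

The statistic $z/\sqrt\alpha$ is distributed as the sum of $t$ independent signals with means $\theta_s/\sqrt\alpha$ and identity covariance. As a function of this statistic, the agent's belief is that of the $\alpha$-agent with those means. Rescaling preserves angles, so our results for a single date apply.

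If the correlations between distinct signals are positive on average, then $\alpha>1$ and the agent is trapped at $t$, whatever the means. If they are negative on average, then $\alpha<1$. He is then trapped at $t$ if three means form an angle above $90^\circ$, and he is safe at $t$ if the means form a non-obtuse simplex. For instance, neglecting mean reversion in a scalar performance measure cannot be exploited at $t$ when quality has two levels, but it can be when quality has three.

\paragraph{Financial instruments}

In CL's application, a startup is good or bad, and it neglects the persistence of its own performance. After four milestones, its odds on being good are $16$, $4$, $1$, $1/4$, or $1/16$. Under either state, the objective probability that all four milestones point to the truth is $9/32$. The probability that all four point away from it is $1/24$.

Suppose that investors cannot observe the milestones, and that two contracts are listed at date $4$. One pays the startup $1$ if it is good and $-15$ if it is bad. The other pays $-15$ if it is good and $1$ if it is bad. The startup takes the first only after four successes, and the second only after four failures. Under both states, its expected payoff is
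\[
\frac9{32}-\frac{15}{24}=-\frac{11}{32}.
\]
So the venture capitalist in that application does not need to monitor the firm.

\section{Conclusion}

A misspecified agent can pick a Dutch book from a menu that was posted without any knowledge of his signals. In the two environments we studied, caution reliably protects him only under restrictive conditions: questions must not cross, and Gaussian means must form a non-obtuse simplex. Theorems \ref{T1}, \ref{T3}, and \ref{T4} are exact characterizations for families of agents. For a single Gaussian agent, Theorem \ref{T2} is exact with at most three states. With more states, it leaves open the boundary case $\delta=0$ and the early dates when $\delta>0$.

\appendix

\section{Appendix: completion of the proofs}

\textbf{Proof of Lemma \ref{Lsep}.} The vectors $U_t$ generated by lists form a convex cone, because lists can be merged and gambles can be rescaled. Suppose that this cone misses the open negative orthant. By separation, some $\pi\in\Delta(\St)$ satisfies $\pi\cdot U_t\geq0$ for all lists. By hypothesis, $\pi(s)=0$ for some $s$.

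List the gamble that pays $C$ in state $s$ and $-1$ elsewhere. Beliefs have full support, so as $C\to\infty$ it is taken with probability tending to one under every state. Then $\pi\cdot U_t\to-1$, a contradiction.\hfill$\blacksquare$

\bigskip

\noindent\textbf{Proof of Theorem \ref{T2}, part 2.} Multiply the off-diagonal entries of $K_t$ by $1-\varepsilon$, with $\varepsilon\in(0,1)$. The resulting matrix $K$ is positive, has unit diagonal, and satisfies (\ref{Esub}) strictly. It is enough to show that $K$ is an inverse $M$-matrix.

For $n=2$, this follows from $K_{12}K_{21}<1$. For $n=3$, the off-diagonal entry $(j,k)$ of the adjugate is $K_{js}K_{sk}-K_{jk}<0$, where $s$ is the third state. The determinant is
\[
(1-K_{21}K_{12})(1-K_{31}K_{13})-(K_{23}-K_{21}K_{13})(K_{32}-K_{31}K_{12}).
\]
By the strict form of (\ref{Esub}),
\begin{align*}
0&<K_{23}-K_{21}K_{13}<K_{23}(1-K_{21}K_{12}),\\
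0&<K_{32}-K_{31}K_{12}<K_{32}(1-K_{31}K_{13}).
\end{align*}
Since $K_{23}K_{32}<1$, the determinant is positive.\hfill$\blacksquare$

\bigskip

\noindent\textbf{Proof of Theorem \ref{T2}, part 3.} Write $K_t=I+N$, and read matrix inequalities entry by entry. Since $N$ has zero diagonal,
\[
N^2(j,k)=\sum_{s\neq j,k}K_t(j,s)K_t(s,k)\leq ne^{-t\delta}K_t(j,k)\leq\tfrac1{12}K_t(j,k).
\]
We claim that $N^q\leq3^{1-q}K_t$ for all $q\geq1$. This holds for $q=1,2$. For $q\geq3$, by induction,
\[
N^q\leq\tfrac1{12}N^{q-2}(I+N)\leq\tfrac1{12}\big(3^{3-q}+3^{2-q}\big)K_t=3^{1-q}K_t .
\]
So the series $\sum_{q\geq0}(-N)^q$ converges to $K_t^{-1}$. For $j\neq k$,
\[
K_t^{-1}(j,k)\leq\Big(-1+\sum_{q\geq2}3^{1-q}\Big)K_t(j,k)=-\tfrac12K_t(j,k)<0 .
\]
Thus $K_t$ is an inverse $M$-matrix.\hfill$\blacksquare$

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
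\item Braghieri, L. (2023). Biased decoding and the foundations of communication. Working paper.
\item Catonini, E., and G. Lanzani (2022). A Dutch-book trap for misspecification. arXiv preprint, first posted February 2022; we refer to the revised version.
\item Chen, S. (2004). A property concerning the Hadamard powers of inverse $M$-matrices. \emph{Linear Algebra and its Applications} 381, 53--60.
\item Danzer, L., and B. Gr\"unbaum (1962). \"Uber zwei Probleme bez\"uglich konvexer K\"orper von P. Erd\H{o}s und von V. L. Klee. \emph{Mathematische Zeitschrift} 79, 95--99.
\item Dellacherie, C., S. Mart\'inez, and J. San Mart\'in (2009). Hadamard functions of inverse $M$-matrices. \emph{SIAM Journal on Matrix Analysis and Applications} 31. arXiv:math/0601688.
\item Devriendt, K. (2022). Effective resistance is more than distance: Laplacians, simplices and the Schur complement. \emph{Linear Algebra and its Applications} 639. arXiv:2010.04521.
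\item Devriendt, K., and R. Lambiotte (2022). Discrete curvature on graphs from the effective resistance. arXiv:2201.06385.
\item Fiedler, M. (2011). \emph{Matrices and Graphs in Geometry}. Cambridge University Press.
\item Freedman, D., and R. Purves (1969). Bayes' method for bookies. \emph{Annals of Mathematical Statistics} 40, 1177--1186.
\item Frick, M., R. Iijima, and Y. Ishii (2024). Welfare comparisons for biased learning. \emph{American Economic Review} 114.
\item Grether, D. (1980). Bayes rule as a descriptive model: The representativeness heuristic. \emph{Quarterly Journal of Economics} 95, 537--557.
\item Johnson, C. R., and R. L. Smith (1999). Path product matrices. \emph{Linear and Multilinear Algebra} 46.
\item Johnson, C. R., and R. L. Smith (2007). Path product matrices and eventually inverse $M$-matrices. \emph{SIAM Journal on Matrix Analysis and Applications} 29.
\item Morris, S., and H. S. Shin (1997). The rationality and efficacy of decisions under uncertainty and the value of an experiment. \emph{Economic Theory} 9, 309--324.
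\item von Beringe, K., and M. Whitmeyer (2024). The perils of overreaction. arXiv:2405.08087.
\item Whitmeyer, M. (2023). Blackwell-monotone updating rules. arXiv:2302.13956, revised 2026.
\item Willoughby, R. A. (1977). The inverse $M$-matrix problem. \emph{Linear Algebra and its Applications} 18.
\end{list}
\end{small}

\end{document}
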